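\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\mm}{\mathbb{M}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\II}{\mathcal I}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\CC}{\mathcal C}
\newcommand{\Id}{\mathrm{Id}}

\title[Maximum entropy estimator without mixing]{Maximum entropy estimator for hidden Markov models: normality and efficiency without mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hu, Wang and Wu proved, under a Doeblin condition, that the maximum entropy estimator (MEE) of a hidden Markov model, computed from pairs of consecutive signals, is asymptotically normal. Their covariance bound grows with the mixing time. We remove the Doeblin condition for smooth identifiable signal families. The studentized MEE, corrected by one scoring step when it lies on the boundary, satisfies a Berry--Esseen bound of order $n^{-1/2}$ with one constant for all transition matrices, including reducible, periodic and arbitrarily slow ones. Each state need only occupy a fixed fraction of the sample. In the covariance bound, the mixing factor is replaced by the sharp constant $2$, once the information is computed with the initial law as a nuisance parameter. For windows of $\ell$ signals, the covariance approaches the Cram\'er--Rao bound as $\ell\to\infty$, uniformly in the mixing time.
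\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
In a hidden Markov model (HMM), a Markov chain $X=(X_k)_{k\ge0}$ on $\mm=\{1,\dots,m\}$, with transition matrix $P=(p_{ij})$, is seen only through signals $Y_k$ in a space $S$. Given $X$, the signals are independent and $Y_k$ has density $q_{\beta,X_k}$. Both $P=P_\theta$ and $\beta=\beta_\theta$ depend on an unknown $\theta\in\Theta\subset\rr^M$. We speak of the \emph{full model} when $\theta=((p_{ij})_{i\neq j},\beta)$ and $P$ ranges over all stochastic matrices.

For a fixed ergodic chain, the asymptotic theory of the maximum likelihood estimator (MLE) is due to Baum and Petrie \cite{BP} (1966), Leroux \cite{Le} (1992) and Bickel, Ritov and Ryd\'en \cite{BRR} (1998). Likelihoods of short blocks were studied by Ryd\'en \cite{Ry} (1994), and those of consecutive pairs by Chen, Huang and Wang \cite{CHW} (2016). Finite-sample error bounds are known in terms of the mixing rate of the chain (\cite{KNW}, \cite{AGN}), or for many independent short trajectories (\cite{PLRH}).

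Mixing is known to be unnecessary for some other purposes: prediction (\cite{SKLV}, \cite{HJW}), stability of the filter under informative signals (\cite{GMR}), and deviation bounds for the transition frequencies of an observed chain (see \cite{HKS}). We know of no earlier normal approximation or efficiency theorem for HMM estimators that is uniform in the transition matrix.

\subsection{Motivation}
Hu, Wang and Wu \cite{HWW} (2023) estimate $\theta$ by minimizing the relative entropy of the empirical law of $(Y_{k-1},Y_k)$ with respect to the stationary law of a pair. They call this the maximum entropy estimator (MEE). Assuming $P_\theta^{n_0}(i,j)\ge\kappa\nu_0(j)$ for a positive probability vector $\nu_0$, they prove that it is asymptotically normal, with covariance
\begin{equation}\label{old}
I_2^{-1}\Gamma I_2^{-1}\le\Big(1+\frac{2n_0}{1-\sqrt{1-\kappa}}\Big)I_2^{-1}.
\end{equation}
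Here $I_2$ is the Fisher information of a stationary pair and $\Gamma$ is the long-run covariance of its score.

The factor in \eqref{old} is of order $n_0/\kappa$, so the bound is weak when regimes are persistent. The theorem does not say how large $n$ must be. It does not cover a sample with only a few changes of regime, or a chain that never returns to a state it has left. Finally, the MEE is not efficient in general. One may lengthen the window, but the usual forgetting estimates then ask for a window longer than the mixing time.

\subsection{Objective}
We show that the mixing time can be removed from each of these questions. Suppose that every state occupies at least a fraction $\alpha$ of the time. In the full model we prove the following.
\begin{enumerate}
\item For each transition probability and each signal parameter, the studentized MEE is within $C/\sqrt n$ of the standard normal law, with $C$ independent of $P$ (Theorem \ref{BE}). One scoring step is added when the minimizer is on the boundary.
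\item The covariance in \eqref{old} lies between $\Sigma^X$ and $\Sigma^X+2I_2^{-1}$, where $\Sigma^X$ is the covariance of the transition frequencies of the hidden chain itself. For the signal parameters, the factor in \eqref{old} thus becomes $2$, and this is sharp (Theorem \ref{cov}).
\item For every $\delta>0$ there is a window length, independent of $P$, for which the covariance exceeds that of the MLE by at most $\delta\,\Id$ (Theorem \ref{eff}). The uniform Berry--Esseen bound holds for this estimator too.
\end{enumerate}
When $P$ is constrained, the variance of the estimator of \cite{HWW} can really be of order $1/\kappa$ (Example \ref{bad}). For such models, and for longer windows, we fit the law of the first hidden state of the window as a free parameter. This gives a Berry--Esseen bound and a covariance bound without mixing in any smooth parametrization.

The starting point is that, given the hidden path, the windows are finitely dependent and their average law is a finite mixture. The MEE follows the weights of this mixture whether or not they are close to equilibrium.

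Our smoothness and moment assumptions on the signals are stronger than those of \cite{HWW}, because we want a rate and we allow zeros in $P$. The constant $C$ and the window length depend on $m$, $\alpha$ and the signal family, and we do not compute them.

\subsection{Organization}
Section 2 gives the assumptions and a quantitative form of identifiability. Section 3 defines the estimators. Section 4 proves consistency, the Berry--Esseen bound and the covariance bounds. Section 5 compares the MEE with the MLE. Two auxiliary lemmas are proved in the Appendix.

\section{Assumptions and identifiability}

\subsection{Notations}
Let $\Delta$ be the set of probability vectors on $\mm$ and $\Delta_\alpha=\{\nu\in\Delta:\min_i\nu_i\ge\alpha\}$, for $0<\alpha\le1/m$. Under $\pp_{\theta,\lambda}$ the law of $X_0$ is $\lambda$. If $P_\theta$ is irreducible, $\mu_\theta$ is its invariant law. Densities refer to a fixed $\sigma$-finite measure on $S$. For a symmetric matrix $Q$ we write $Q[v]=v^TQv$.

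Fix a window length $\ell\ge2$. Put $Y_{[k]}=(Y_k,\dots,Y_{k+\ell-1})$, and define $X_{[k]}$ likewise. We observe $Y_{[0]},\dots,Y_{[n-1]}$. Let $e_k\in\rr^{\mm^\ell}$ be the Dirac mass at $X_{[k]}$, and let
$$\mu_n=\frac1n\sum_{k<n}\delta_{X_k},\qquad \pi_n=\frac1n\sum_{k<n}e_k .$$
Unless stated otherwise, constants $c,C>0$ and those in $O(\cdot)$ may depend on the model, on $\ell$, on $\alpha$ and on the objects fixed in a statement, but not on $n$, $\theta$ or $\lambda$.

\subsection{Assumptions}
The parameters $\theta$ and $\beta$ vary in compact convex sets $\Theta\subset\rr^M$ and $B\subset\rr^d$ with nonempty interiors. The following are assumed throughout.

\medskip\noindent
{\bf (A0)} {\it The map $\theta\mapsto(P_\theta,\beta_\theta)$ is $C^2$, and $|P_\theta-P_{\theta'}|+|\beta_\theta-\beta_{\theta'}|\ge c|\theta-\theta'|$.}

\medskip\noindent
{\bf (A1)} {\it If $\nu,\nu'\in\Delta$, $\nu$ is positive and $\sum_i\nu_iq_{\beta,i}=\sum_i\nu_i'q_{\beta',i}$ a.e., then $\beta=\beta'$.}

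\medskip\noindent
{\bf (A2)} {\it If $\nu\in\Delta$ is positive and $\sum_i(a_iq_{\beta,i}+\nu_i\,v\cdot\nabla_\beta q_{\beta,i})=0$ a.e., then $a=0$ and $v=0$.}

\medskip\noindent
{\bf (A3)} {\it The densities are positive and $C^3$ in $\beta$. There is a function $G\ge1$ on $S$ such that, for all $\beta,i,j$, for $r=1,2,3$ and for all $p\geq1$,}
$$|\nabla_\beta^r\log q_{\beta,i}|\le G,\qquad q_{\beta,i}\le Gq_{\beta,j},\qquad \int G^p\sup_{\beta,i}q_{\beta,i}<\infty .$$

None of these is an ergodicity condition, and the full model satisfies (A0). Condition (A2) implies that $q_{\beta,1},\dots,q_{\beta,m}$ are linearly independent. It takes the place of the invertibility of $I_2$ assumed in \cite{HWW}.

\subsection{Identifiability from a window}
Let $\Omega$ be the convex set of pairs $\omega=(\pi,\beta)$, where $\pi$ is a probability on $\mm^\ell$ and $\beta\in B$. Let $\Omega_\alpha$ be the subset where the first marginal of $\pi$ is in $\Delta_\alpha$. Derivatives in $\omega$ are taken along $E=\{(\dot\pi,\dot\beta):\sum_x\dot\pi_x=0\}$. Put
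$$f_\omega(y)=\sum_{x\in\mm^\ell}\pi_x\prod_{j<\ell}q_{\beta,x_j}(y_j),\qquad s_\omega=\nabla\log f_\omega,\qquad \II(\omega)=\int s_\omega s_\omega^Tf_\omega ,$$
and let $H(\omega|\omega')=\int f_\omega\log(f_\omega/f_{\omega'})$ be the relative entropy.

By (A3), every derivative of $f_\omega$ of order at most three is bounded by $Cf_\omega\prod_jG(y_j)^4$. Hence, with $\bar G=CG^{12\ell}\geq 1$,
\begin{equation}\label{env}
|\nabla^r\log f_\omega(y)|\le\sum_{j<\ell}\bar G(y_j),\qquad r=1,2,3,\quad\omega\in\Omega .
\end{equation}
Together with (A3), this justifies all differentiations under the integral sign below. It also shows that $\II$ is Lipschitz on $\Omega$.

\begin{prop}\label{ident}
We have $\II\ge c\,\Id$ on $\Omega_\alpha$, and $H(\omega|\omega')\le C|\omega-\omega'|^2$ on $\Omega^2$. If at least one of $\omega,\omega'$ is in $\Omega_\alpha$, then $H(\omega|\omega')\ge c|\omega-\omega'|^2$.
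\end{prop}

\begin{proof}
Suppose that the derivative of $f_\omega$ in a direction $(\dot\pi,\dot\beta)$ vanishes, with $\omega\in\Omega_\alpha$. Integrating out all coordinates but the first and using (A2) gives $\dot\beta=0$. The products $\prod_jq_{\beta,x_j}(y_j)$ are linearly independent, so $\dot\pi=0$. The first claim follows by compactness. The same argument with (A1) shows that $f_\omega=f_{\omega'}$ forces $\omega=\omega'$ when one of the two points is in $\Omega_\alpha$.

By \eqref{env}, $H(\omega|\omega')=\frac12\II(\omega)[\omega'-\omega]+O(|\omega'-\omega|^3)$. This gives the upper bound. It gives the lower bound near the diagonal, where both points are in $\Omega_{\alpha/2}$. Away from the diagonal, use continuity and compactness.
\end{proof}

Write $\omega(\nu,\theta)=(\pi,\beta_\theta)$, where $\pi$ is the law of $X_{[0]}$ under $\pp_{\theta,\nu}$. The first two coordinates of $\pi$ have law $(\nu_ip_{ij})$. So (A0) gives
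\begin{equation}\label{bilip}
|\nu-\nu'|+|\theta-\theta'|\le C|\omega(\nu,\theta)-\omega(\nu',\theta')|,\qquad \nu\in\Delta_\alpha,\ \nu'\in\Delta .
\end{equation}

\subsection{Classical examples}
\begin{example}[Poisson and Gaussian signals]
Take Poisson laws with means in $[\delta,1/\delta]$, or Gaussian laws with means in $[-1/\delta,1/\delta]$ and a common unknown variance in $[\delta,1/\delta]$. Order the means and require gaps of at least $\delta$. Then (A3) holds with $G(y)=Ce^{C|y|}$. Conditions (A1) and (A2) follow from the linear independence of the functions $y^re^{ay}$, as in \cite{Te}.
\end{example}

\begin{example}[Unequal variances]
For Gaussian laws with ordered means and unequal variances, the moment condition in (A3) can fail. It holds with a constant $G$ if all signals outside a fixed bounded interval are merged into one symbol. Conditions (A1) and (A2) hold for the censored signals, since an identity between analytic functions extends from the interval to the line.
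\end{example}

\section{The MEE and the associated scoring step}

\subsection{Two versions of the MEE}
Put $H_n(\omega)=-\frac1n\sum_{k<n}\log f_\omega(Y_{[k]})$. For discrete signals this is, up to an additive constant, the relative entropy of the empirical law of the windows with respect to $f_\omega$.

\begin{defn}
The \emph{free MEE} $(\hat\nu_n,\hat\theta_n)$ is a measurable minimizer of $H_n(\omega(\nu,\theta))$ over $\Delta\times\Theta$. In the full model with $\ell=2$, the \emph{stationary MEE} is a measurable minimizer under the constraint $\nu P_\theta=\nu$.
\end{defn}

The stationary MEE is the estimator of \cite{HWW}, with the Doeblin restriction on the parameter set lifted. It minimizes $H_n$ over those $(\pi,\beta)\in\Omega$ for which $\pi$ has equal marginals. Let $E_0\subset E$ be the subspace where $\dot\pi$ has equal marginals, and let $A_0:E_0\to E$ be the inclusion. Statements about ``the MEE'' apply to both versions.

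\subsection{The scoring step}
Let $\nu$ be positive and $\omega=\omega(\nu,\theta)$. Let $A$ be the derivative of $\omega(\cdot,\cdot)$ at $(\nu,\theta)$, acting on pairs $(\dot\nu,\dot\theta)$ with $\sum_i\dot\nu_i=0$, and let $\Pi(\dot\nu,\dot\theta)=\dot\theta$. The information on $\theta$ in one window, when $\nu$ is unknown, is
$$J_\ell[v]=\min_{\dot\nu}\II[A(\dot\nu,v)],\qquad\text{so that}\qquad J_\ell^{-1}=\Pi(A^T\II A)^{-1}\Pi^T .$$
Put $K=\II^{-1}$ for the free MEE and $K=A_0(A_0^T\II A_0)^{-1}A_0^T$ for the stationary MEE. Define
$$\Lambda=\Pi(A^T\II A)^{-1}A^T\II,\qquad g=g_{\nu,\theta}=\Lambda Ks_\omega .$$
By Proposition \ref{ident} and \eqref{bilip}, the matrices $J_\ell$, $J_\ell^{-1}$, $K$ and $\Lambda$ are bounded and Lipschitz on $\Delta_\alpha\times\Theta$. If $\dot f$ is the derivative of $f_\omega$ in the direction $\dot\omega$, then
\begin{equation}\label{alg}
\Lambda A=\Pi,\qquad K\II\dot\omega=\dot\omega,\qquad \int g\dot f=\Lambda\dot\omega .
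\end{equation}
The last two identities hold for $\dot\omega\in E$ in the free case and for $\dot\omega\in E_0$ in the stationary case.

A constrained minimizer cannot be normal when some $p_{ij}$ is of order $n^{-1/2}$ or smaller. We therefore add one scoring step, in the manner of Le Cam (see \cite{MRKW} for a related use in HMMs):
$$\check\theta_n=\hat\theta_n+\frac1n\sum_{k<n}g_{\hat\nu_n,\hat\theta_n}(Y_{[k]}).$$
If $\hat\nu_n$ has a zero entry, put $\check\theta_n=\hat\theta_n$. By the first order conditions, \emph{$\check\theta_n=\hat\theta_n$ whenever $\hat\theta_n$ is interior to $\Theta$.}

\subsection{The covariance matrix}
We apply Gordin's martingale decomposition \cite{Go} to the signals and to the chain separately. Let $\FF_t=\sigma(X_0,\dots,X_t)$ and $\GG_t=\sigma(X,Y_0,\dots,Y_t)$. Put $g_k=g(Y_{[k]})$ and $\bar g_k=\ee[g_k|X]$. With $t=k+\ell-1$, define
$$\zeta_k=\sum_{j=k}^{t}\big(\ee[g_j|\GG_t]-\ee[g_j|\GG_{t-1}]\big),\qquad
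\xi_k=\sum_{j=k}^{t-1}\big(\ee[e_j|\FF_t]-\ee[e_j|\FF_{t-1}]\big).$$
Then
\begin{equation}\label{gordin}
g_k-\bar g_k=\zeta_k+r_k-r_{k+1},\qquad \sum_{k<n}\big(e_k-\ee[e_k|X_k]\big)=\sum_{k<n}\xi_k+O(1),
\end{equation}
where $r_k=\sum_{j=k}^{t-1}\ee[g_j-\bar g_j|\GG_{t-1}]$ depends only on $X$ and $Y_k,\dots,Y_{t-1}$.

The variable $\zeta_k$ is a function of $(X_k,\dots,X_{k+2\ell-2})$ and $Y_{[k]}$, and $|\zeta_k|+|r_k|\le C\sum_{j=k}^t\bar G(Y_j)$. Given $X$, the $\zeta_k$ are $(\ell-1)$-dependent martingale differences. The variable $\xi_k$ is a bounded function of $X_{[k]}$, centered given $\FF_{t-1}$. Put $\gamma_k=\Lambda(\xi_k,0)$ and
$$\Sigma^X=\ee_{\theta,\nu}\gamma_0\gamma_0^T,\qquad \Sigma^Y=\ee_{\theta,\nu}\zeta_0\zeta_0^T,\qquad \Sigma(\nu,\theta)=\Sigma^X+\Sigma^Y .$$
These matrices are bounded and Lipschitz on $\Delta_\alpha\times\Theta$. Unlike $\Gamma$, they involve neither an infinite series nor an invariant law.

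\section{Strong consistency and uniform asymptotic normality}

\subsection{Strong consistency}
\begin{thm}\label{cons}
Fix $\alpha$ and $p\ge1$. For all $n,\theta,\lambda$, the MEE satisfies
$$\ee_{\theta,\lambda}\big[|\hat\theta_n-\theta|^p\,1_{\mu_n\in\Delta_\alpha}\big]\le Cn^{-p/2}.$$
Consequently $\hat\theta_n\to\theta$ almost surely on the event $\{\liminf_n\min_i\mu_n(i)>0\}$.
\end{thm}

\begin{proof}
Put $\tilde\omega=(\pi_n,\beta_\theta)$, $\omega_n=\omega(\mu_n,\theta)$ and $\hat\omega=\omega(\hat\nu_n,\hat\theta_n)$. Let $e_k'$ be the Dirac mass at $(X_k,\dots,X_{k+2\ell-2})$, and set
$$\varepsilon_n=n^{-1/2}+\Big|\frac1n\sum_{k<n}\big(e'_k-\ee[e'_k|X_k]\big)\Big| .$$
Along each residue class modulo $2\ell$ the summands are bounded martingale differences. Azuma's inequality and passage to marginals give
\begin{equation}\label{eps}
\ee\varepsilon_n^p\le Cn^{-p/2},\qquad |\tilde\omega-\omega_n|+|\mu_nP_\theta-\mu_n|\le C\varepsilon_n .
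\end{equation}

Given $X$, the average density of the $n$ windows is $f_{\tilde\omega}$. Hence
\begin{equation}\label{dec}
H_n(\omega)-H_n(\tilde\omega)=H(\tilde\omega|\omega)-D_n(\omega),
\end{equation}
where $D_n(\omega)$ is the sum over $k<n$ of the variables $\frac1n\log(f_\omega/f_{\tilde\omega})(Y_{[k]})$, each centered given $X$. Let $D$ be any subsum of $D_n$ whose index set depends only on $X$, and put $\|D\|=\sup_\Omega(|\nabla D|+|\nabla^2D|)$. Given $X$, the terms in a residue class modulo $\ell$ are independent. By \eqref{env} and the Marcinkiewicz--Zygmund inequality, $\ee[|\nabla^rD(\omega)|^p|X]\le Cn^{-p/2}$ for $r=1,2,3$. Integrate over $\omega$ and apply Morrey's inequality, with $p>\dim E$. This gives, for such $p$ and hence for all $p$,
\begin{equation}\label{D}
\ee\big[\|D\|^p\,\big|\,X\big]\le Cn^{-p/2}.
\end{equation}

The set over which $H_n$ is minimized contains a point $\omega^*$ with $|\omega^*-\tilde\omega|\le C\varepsilon_n$. In the free case take $\omega^*=\omega_n$. In the stationary case take $\beta_\theta$ together with the transition frequencies of the closed path $X_0,\dots,X_n,X_0$; then $|\omega^*-\tilde\omega|\le C/n$. Since $H_n(\hat\omega)\le H_n(\omega^*)$, \eqref{dec} and Proposition \ref{ident} give
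$$c|\hat\omega-\tilde\omega|^2\le C\varepsilon_n^2+\|D_n\|\big(|\hat\omega-\tilde\omega|+C\varepsilon_n\big)$$
as soon as $\mu_n$ or $\hat\nu_n$ lies in $\Delta_\alpha$. Put $\rho=\varepsilon_n+\|D_n\|$. By \eqref{bilip} and \eqref{eps},
\begin{equation}\label{rate}
|\hat\omega-\tilde\omega|+|\hat\nu_n-\mu_n|+|\hat\theta_n-\theta|\le C\rho\quad\text{if $\mu_n\in\Delta_\alpha$ or $\hat\nu_n\in\Delta_\alpha$.}
\end{equation}
As $\ee\rho^p\le Cn^{-p/2}$, the moment bound follows. The last claim follows from the Borel--Cantelli lemma, with $p=4$ and rational $\alpha$.
\end{proof}

\subsection{Berry--Esseen theorem for the MEE}
The net flow out of a closed class of states is zero, and its estimator may have zero asymptotic variance. We exclude only linear forms of this kind.

\begin{defn}
A vector $z\in\rr^M\setminus\{0\}$ is \emph{regular at $\theta$} unless there are a positive $\nu\in\Delta$ and an $h\in\rr^m$ with
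$$\nu P_\theta=\nu,\qquad P_\theta h=h,\qquad z_a=\nu(\partial_{\theta_a}P_\theta)h\quad(1\le a\le M).$$
\end{defn}

If $P_\theta$ is irreducible, then $h$ is constant, so every $z\ne0$ is regular at $\theta$. In the full model, an excluded vector has no $\beta$-component and has $z_{ij}=\nu_i(h_j-h_i)$. If one of its rows vanishes, it is zero. So \emph{in the full model every coordinate vector is regular at every $\theta\in\Theta$}, and one may take $\Theta'=\Theta$ below.

Let $\Phi$ be the standard normal distribution function, and put
$$T_n=\frac{\sqrt n\;z\cdot(\check\theta_n-\theta)}{\Sigma(\hat\nu_n,\hat\theta_n)[z]^{1/2}},$$
with $T_n=0$ if the denominator is zero or undefined.

\begin{thm}\label{BE}
Let $z$ be regular at every point of a compact set $\Theta'\subset\Theta$. Let $\chi:\Delta\to[0,1]$ be Lipschitz and vanish outside $\Delta_\alpha$. There is a constant $C$ such that, for all $n\ge1$, $\theta\in\Theta'$, $\lambda\in\Delta$ and $x\in\rr$,
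\begin{gather}
\Big|\ee_{\theta,\lambda}\Big[\chi(\hat\nu_n)\big(1_{T_n\le x}-\Phi(x)\big)\Big]\Big|\le\frac C{\sqrt n},\label{BE1}\\
\big|\pp_{\theta,\lambda}(T_n\le x)-\Phi(x)\big|\le\frac C{\sqrt n}+\pp_{\theta,\lambda}(\mu_n\notin\Delta_\alpha).\label{BE2}
\end{gather}
If $\theta$ is at distance at least $n^{-1/3}$ from $\partial\Theta$, the same bounds hold with $\hat\theta_n$ in place of $\check\theta_n$.
\end{thm}

\begin{rem}
Let $\theta$ be interior and $P_\theta$ irreducible. Taking $\Theta'=\{\theta\}$ and using the Cram\'er--Wold device, we see that $\sqrt n(\hat\theta_n-\theta)$ tends in law to $\mathcal N(0,\Sigma(\mu_\theta,\theta))$. For the stationary MEE this is the central limit theorem of \cite{HWW}.

Inequality \eqref{BE1} also applies when the chain changes regime only a few times, so that $\mu_n$ stays random. Its weight is observable. It justifies Wald intervals and tests on those samples in which every fitted state has a non-negligible weight.
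\end{rem}

We use the following result \cite[Theorem 2.6]{CS}. If $V_k$ are finitely many centered $r$-dependent variables whose sum has variance one, then
\begin{equation}\label{mdep}
\sup_x\Big|\pp\Big(\sum_kV_k\le x\Big)-\Phi(x)\Big|\le C(r)\sum_k\ee|V_k|^3 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{BE}]
Write $\sigma^2,\sigma_X^2,\sigma_Y^2$ for $\Sigma[z],\Sigma^X[z],\Sigma^Y[z]$. By Lemma \ref{nondeg}, the continuous function $\max(\sigma_Y^2,|\nu P_\theta-\nu|)$ has a positive minimum $\tau$ on $\Delta_\alpha\times\Theta'$. Define $a=a(\nu,\theta)$ by $a\cdot w=z\cdot\Lambda(w,0)$ for zero-sum vectors $w$, and let $W=n^{-1/2}\sum_{k<n}\xi_k$.

In Steps 1 and 2 we fix a hidden path with $\mu_n\in\Delta_\alpha$ and $\varepsilon_n\le c_0$, for a small constant $c_0$. In particular $n\ge c_0^{-2}$. All functions of $(\nu,\theta)$, including $g$, are evaluated at $(\mu_n,\theta)$. By \eqref{eps}, $\sigma_Y^2\ge\tau$.

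\medskip
{\bf Step 1: linearization.} Suppose that $\|D_n\|\le c_0$, so that $\hat\nu_n\in\Delta_{\alpha/2}$. By \eqref{dec}, \eqref{rate} and $\Lambda A=\Pi$,
\begin{align*}
-\nabla H_n(\hat\omega)&=\nabla D_n(\omega_n)-\II\,(\hat\omega-\tilde\omega)+O(\rho^2),\\
\hat\theta_n-\theta&=\Lambda(\hat\omega-\omega_n)+O(\rho^2).
\end{align*}
The first line is $O(\rho)$ and $\Lambda K$ is Lipschitz, so $\check\theta_n-\hat\theta_n=-\Lambda K\nabla H_n(\hat\omega)+O(\rho^2)$. By \eqref{alg}, $K\II(\hat\omega-\tilde\omega)=\hat\omega-\tilde\omega+O(1/n)$; in the stationary case we use $\hat\omega-\omega^*\in E_0$. The terms in $\hat\omega$ cancel, and
$$\check\theta_n-\theta=\frac1n\sum_{k<n}(g_k-\bar g_k)+\Lambda(\tilde\omega-\omega_n)+O(\rho^2).$$
This is $O(\rho)$, and the denominator of $T_n$ is $\sigma(1+O(\rho))$. By \eqref{gordin},
\begin{equation}\label{lin}
\sigma T_n=\frac1{\sqrt n}\sum_{k<n}z\cdot\zeta_k+a\cdot W+O\Big(\sqrt n\rho^2+\frac{|r_0|+|r_n|}{\sqrt n}\Big).
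\end{equation}

\medskip
{\bf Step 2: the law given the hidden path.} The conditional variance of $z\cdot\zeta_k$ is a bounded function of $(X_k,\dots,X_{k+2\ell-2})$. So the first term in \eqref{lin} has conditional variance $\sigma_Y^2+O(\varepsilon_n)$, to which each summand contributes $O(1/n)$. We can therefore choose $j=j(X)$ so that
$$V'=\frac1{\sqrt n}\sum_{0\le k\le j-\ell}z\cdot\zeta_k,\qquad V''=\frac1{\sqrt n}\sum_{j\le k<n}z\cdot\zeta_k$$
both have conditional variance at least $\tau/4$. Let $D',D''$ be the subsums of $D_n$ over the same indices. Then $(V',D')$ depends on the signals before time $j$, and $(V'',D'')$ on the others.

The $\ell-1$ omitted summands, and $r_0$ and $r_n$, are controlled by $\bar G(Y_t)$ for $t$ in a set $\mathcal T$ of at most $4\ell$ times. Thus, when $\|D_n\|\le c_0$,
$$|\sigma T_n-a\cdot W-V'-V''|\le\delta'+\delta'',$$
where
$$\delta'=C\sqrt n\,\big(\varepsilon_n^2+\|D'\|^2\big)+\frac C{\sqrt n}\sum_{t\in\mathcal T,\,t<j}\bar G(Y_t)^2,$$
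and $\delta''$ is defined in the same way from $D''$ and the times $t\ge j$. By \eqref{D} and $n\varepsilon_n^2\geq1$, we have $\ee[\delta'+\delta''|X]\le C\sqrt n\,\varepsilon_n^2$.

Put $u=\sigma x-a\cdot W$. If exactly one of the events $\{T_n\le x\}$ and $\{V'+V''\le u\}$ occurs, then $\|D_n\|>c_0$ or $|V'+V''-u|\le2\max(\delta',\delta'')$. The first possibility has conditional probability $O(1/n)$. For the second, condition also on the signals before time $j$, which fixes $V'$ and $\delta'$, and apply \eqref{mdep} to $V''$:
$$\pp\big(|V'+V''-u|\le2\delta'\,\big|\,X\big)\le C\ee[\delta'|X]+Cn^{-1/2}.$$
The case of $\delta''$ is symmetric. Finally apply \eqref{mdep} to $V'+V''$, whose conditional variance is $\sigma_Y^2+O(\varepsilon_n)$. We obtain
\begin{equation}\label{cond}
\Big|\pp(T_n\le x|X)-\Phi\Big(\frac{\tilde\sigma x-a\cdot W}{\tilde\sigma_Y}\Big)\Big|\le C\sqrt n\,\varepsilon_n^2,
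\end{equation}
where $\tilde\sigma_Y^2=\max(\sigma_Y^2,\tau)$ and $\tilde\sigma^2=\sigma_X^2+\tilde\sigma_Y^2$. This inequality is trivial when $\varepsilon_n>c_0$, so it holds whenever $\mu_n\in\Delta_\alpha$. Its right side has expectation $O(n^{-1/2})$.

\medskip
{\bf Step 3: averaging over the path.} Consider
$$F(w,\nu)=\chi(\nu)\Phi(b),\qquad b=\frac{\tilde\sigma(\nu)x-a(\nu)\cdot w}{\tilde\sigma_Y(\nu)},$$
with $F=0$ outside $\Delta_\alpha$. Its derivatives in $w$ are bounded. On $\Delta_\alpha$, the local Lipschitz constant of $b$ in $\nu$ is at most $C(|x|+|w|)\le C(|b|+|w|)$. Since $b\,\Phi^{(r)}(b)$ is bounded for $r\geq1$, the first two $w$-derivatives of $F$ are $C(1+|w|)$-Lipschitz in $\nu$, uniformly in $x$.

Apply Lemma \ref{chain} to the chain $Z_k=(X_k,\dots,X_{k+\ell-2})$ and the increments $\xi_k$. The occupation measure $o$ of that lemma has first marginal $\mu_n$, and $V(o)[a]=\sigma_X^2+O(\varepsilon_n)$. Therefore
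\begin{align*}
\ee F(W,\mu_n)&=\ee\Big[\chi(\mu_n)\,\Phi\Big(\frac{\tilde\sigma x}{(\tilde\sigma_Y^2+V(o)[a])^{1/2}}\Big)\Big]+O(n^{-1/2})\\
&=\Phi(x)\,\ee\chi(\mu_n)+O(n^{-1/2}).
\end{align*}
With \eqref{cond}, this proves \eqref{BE1} with $\chi(\mu_n)$ in place of $\chi(\hat\nu_n)$. By \eqref{rate}, $\ee|\chi(\hat\nu_n)-\chi(\mu_n)|\le Cn^{-1/2}$, which gives \eqref{BE1}. For \eqref{BE2}, use the weight $\chi(\mu_n)$ with $\chi=1$ on $\Delta_\alpha$ and $\chi=0$ outside $\Delta_{\alpha/2}$.

For the last claim, \eqref{rate} shows that, where the weight is nonzero, $\hat\theta_n\in\partial\Theta$ forces $\rho\ge cn^{-1/3}$. This has probability at most $Cn\,\ee\rho^3\le Cn^{-1/2}$.
\end{proof}

\subsection{Bounds on the covariance}
\begin{thm}\label{cov}
Let $\nu\in\Delta_\alpha$ and $\theta\in\Theta$.
\begin{enumerate}
\item[(a)] We have $J_\ell^{-1}\le C\,\Id$ and
$$\Sigma(\nu,\theta)\le\ell J_\ell^{-1}+C|\nu P_\theta-\nu|\,\Id .$$
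\item[(b)] For the stationary MEE, with $P_\theta$ irreducible and $\nu=\mu_\theta$,
$$\Sigma^X\le\Sigma=I_2^{-1}\Gamma I_2^{-1}\le\Sigma^X+2I_2^{-1}.$$
Here $\Sigma^X$ vanishes in the $\beta$-coordinates, and its entry at $(p_{ij},p_{kl})$ is $1_{i=k}\,p_{ij}(1_{j=l}-p_{il})/\nu_i$.
\item[(c)] In the full model, let all rows of $P$ equal $\nu$, and let $z$ have only $\beta$-components. Then $\Sigma[z]=\ell J_\ell^{-1}[z]$, and for $\ell=2$ this equals $2I_2^{-1}[z]$. So the constants $\ell$ and $2$ cannot be lowered.
\end{enumerate}
\end{thm}

The last term in (a) is zero at an invariant law and is $O(\varepsilon_n)$ at $\nu=\mu_n$.

\begin{proof}
Fix a unit vector $z$. For a random vector $V$, let $\|V\|$ be the norm of $z\cdot V$ in $L^2(\pp_{\theta,\nu})$.

(a) The first bound was noted in Section 3. Suppose first that $\nu$ is invariant. After a time shift, the $\ell$ terms of $\zeta_0$ are the martingale increments of $g_0-\bar g_0$. By the Cauchy--Schwarz inequality,
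\begin{equation}\label{SY}
\Sigma^Y[z]\le\ell\big(\|g_0\|^2-\|\bar g_0\|^2\big).
\end{equation}
Let $g^*=\Lambda\II^{-1}s_\omega$ be the function $g$ of the free MEE, so that $\|g_0^*\|^2=J_\ell^{-1}[z]$. Since $f_\omega$ is linear in $\pi$, \eqref{alg} gives $\bar g_0^*=\Lambda(e_0-\pi,0)$. Moreover $(\ee[e_0|X_0]-\pi,0)=A(\delta_{X_0}-\nu,0)$ lies in the kernel of $\Lambda$. Thus $\bar g_0^*=\Lambda(e_0-\ee[e_0|X_0],0)$. The argument for \eqref{SY} now gives $\Sigma^X[z]\le(\ell-1)\|\bar g_0^*\|^2$. Adding the two bounds proves (a) for the free MEE.

For the stationary MEE, $\ell=2$ and $\gamma_0=\bar g_0^*$. Also $g$ is the orthogonal projection of $g^*$ on the span of the components of $A_0^Ts_\omega$. Hence $\|g_0\|^2\le\|g_0^*\|^2-\|\gamma_0-\bar g_0\|^2$, and \eqref{SY} gives
$$\Sigma[z]\le2\|g_0^*\|^2+\|\gamma_0\|^2-2\|\gamma_0-\bar g_0\|^2-2\|\bar g_0\|^2\le2J_2^{-1}[z].$$
Invariance was used only for the time shifts. In general these replace $\nu$ by $\nu P_\theta^j$ with $j<\ell$, at a cost $O(|\nu P_\theta-\nu|)$.

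(b) The derivative $A_1$ of $\theta\mapsto\omega(\mu_\theta,\theta)$ takes values in $E_0$, and $\Lambda A_1=\Id$. As $\dim E_0=m^2-m+d=M$, it is onto $E_0$. Since $I_2=A_1^T\II A_1$, we get $K=A_1I_2^{-1}A_1^T$. So $g$ is $I_2^{-1}$ times the score of a stationary pair, and $\|g_0\|^2=I_2^{-1}[z]$. The two inequalities follow from $\Sigma^Y\geq0$ and \eqref{SY}.

The vector $(\pi_n-\pi,0)$ is within $O(1/n)$ of $E_0$, so \eqref{alg} gives $\sum_{k<n}\bar g_k=\sum_{k<n}\gamma_k+O(1)$. Hence $\sum_{k<n}(g_k-\gamma_k-\zeta_k)$ is bounded in $L^2$. All the $\gamma_k$ and $\zeta_k$ are mutually orthogonal, so $\Sigma=I_2^{-1}\Gamma I_2^{-1}$. Finally, $\Lambda=\Pi A^{-1}$ is the derivative of $(\pi,\beta)\mapsto((\pi_{ij}/\sum_k\pi_{ik})_{i\ne j},\beta)$. Thus $\gamma_0$ has coordinates $1_{X_0=i}(1_{X_1=j}-p_{ij})/\nu_i$ and no $\beta$-component.

(c) By (A2), the one-dimensional mixture $\sum_i\nu_iq_{\beta,i}$ has a score $\phi$ whose integral against the derivative of this mixture in any direction $(\dot\nu,\dot\beta)$ is $z\cdot\dot\beta$. In particular $\int\phi\,q_{\beta,i}=0$ for all $i$. The function $\ell^{-1}\sum_j\phi(y_j)$ is a score of the submodel of independent signals, and its integral against any $\dot f$ is $z\cdot\dot\beta$. By \eqref{alg} it equals $z\cdot g$, for both versions of the MEE. Hence $z\cdot\gamma_0=0$ and $z\cdot\zeta_0=\phi(Y_{\ell-1})$, so that $\Sigma[z]=\ee\phi(Y_0)^2=\ell\|g_0\|^2$.
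\end{proof}

\begin{example}[Why $\nu$ should be free in constrained models]\label{bad}
Let the states be $\pm1$, with a known switching probability $\epsilon\le1/2$, and let the signal in state $x$ have law $\mathcal N(\theta+x,1)$. Let $s$ be the score of the stationary pair at $\theta=0$. By symmetry, $\ee[s(Y_0,Y_1)|X]=b_\epsilon(X_0+X_1)/2$ for some number $b_\epsilon$. Conditioning on $X$ gives $\Gamma\ge b_\epsilon^2(1-\epsilon)/\epsilon$. As $\epsilon\to0$, the score tends to $y+y'-2\tanh(y+y')$, so $b_\epsilon$ and $I_2$ have positive finite limits. The estimator of \cite{HWW} therefore has asymptotic variance at least $c/\epsilon$ for small $\epsilon$. The free MEE has variance at most $2J_2^{-1}$, which by Proposition \ref{ident} is bounded independently of $\epsilon$.
\end{example}

\section{Comparison with the MLE}

In this section we consider the free MEE in the full model, and write $\Sigma_\ell$ for $\Sigma$. For a positive invariant law $\nu$, let $F_n$ be the Fisher information on $\theta$ in $(Y_0,\dots,Y_{n-1})$, with $\nu$ held fixed. When $P_\theta$ is irreducible and aperiodic, $I(\theta)=\lim_nF_n/n$ is the Fisher information rate; its existence is checked below. Its inverse is the Cram\'er--Rao bound, which the MLE attains in the setting of \cite{BRR}.

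\begin{thm}\label{eff}
For each $\alpha$ there is a sequence $\delta_\ell\to0$ such that
$$\Sigma_\ell(\mu_\theta,\theta)\le\ell J_\ell(\mu_\theta,\theta)^{-1}\le I(\theta)^{-1}+\delta_\ell\,\Id$$
for all $\ell\ge2$ and all $\theta\in\Theta$ with $P_\theta$ irreducible and aperiodic and $\mu_\theta\in\Delta_\alpha$.
\end{thm}

The difficulty is that $I(\theta)$ is unbounded on this set, whose closure contains reducible and periodic matrices. We determine the directions in which the information stays finite at such a limit, and show that no information is lost in those directions.

\subsection{Information at an arbitrary recurrent matrix}
Fix $\theta$ and a positive invariant law $\nu$. A dot, or $\partial_v$, denotes the derivative in a direction $v=(\dot P,\dot\beta)$, where the rows of $\dot P$ sum to zero.

A function $\phi(Y_0,\dots,Y_{n-1})$ is orthogonal to the constants and to the scores of $\nu$ exactly when $\ee[\phi|X_0]=0$. Hence
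\begin{equation}\label{var}
J_n[v]=\sup\big\{2\,\partial_v\ee\phi-\ee\phi^2:\ \ee[\phi|X_0]=0\big\}.
\end{equation}
Add copies of the optimal $\phi$ on consecutive disjoint blocks. They are orthogonal. Each has the same derivative $\partial_v\ee\phi$, because the centering removes the derivative of the law of the first state of its block. This gives
\begin{equation}\label{super}
J_\ell\ge\lfloor\ell/n\rfloor J_n,\qquad \ell,n\geq 2.
\end{equation}

For an upper bound we reveal the end states. Let
$$p_n(x,y,x')=\sum_{x_0=x,\,x_1,\dots,x_{n-1},\,x_n=x'}\ \prod_{k<n}q_{\beta,x_k}(y_k)\,p_{x_kx_{k+1}}$$
be the density of $(Y_0,\dots,Y_{n-1},X_n)$ given $X_0=x$. Put $U_n[v]=\sum_{x,x'}\nu_x\int\dot p_n^2/p_n$, with $0/0=0$. If this is finite, the scores $\dot p_n/p_n$ of successive blocks are martingale differences. The score of the signals is the conditional expectation of their sum. Thus
\begin{equation}\label{sub}
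J_{kn}[v]\le F_{kn}[v]\le kU_n[v],\qquad k\ge1 .
\end{equation}

Since $\nu$ is positive and invariant, all states are recurrent. Call the cyclic subclasses of the recurrent classes \emph{cells}, and let $\CC(i)$ be the cell of $i$. The cell of $X_k$ determines the cell of $X_{k+1}$. Call $(i,j)$ \emph{compatible} if $\CC(j)$ is the cell that follows $\CC(i)$; this allows $p_{ij}=0$. Call $v$ compatible if $\dot p_{ij}=0$ for all other pairs.

\begin{lem}\label{info}
Here the constants may depend on $\nu$, $\theta$ and $v$.
\begin{enumerate}
\item[(a)] If $\sup_nJ_n[v]/n<\infty$, then $v$ is compatible.
\item[(b)] If $v$ is compatible, there are $L$ and $C$ such that, for every multiple $n$ of $L$, the function $(\nu',\theta')\mapsto U_n[v]$ is finite near $(\nu,\theta)$ and continuous at that point, where it satisfies $U_n[v]\le J_n[v]+C$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose a multiple $N$ of $m!$ such that $P^N(i,j)>0$ exactly when $\CC(i)=\CC(j)$. By linear independence there are bounded functions $\psi_i$ with $\int\psi_iq_{\beta,j}=1_{i=j}$. Given $r$ signals at times congruent modulo $N$, estimate their common cell by the $\CC$ that maximizes $\sum_t\sum_{i\in\CC}\psi_i(Y_t)$. By Hoeffding's inequality, applied given $X$, the error probability is at most $Ce^{-cr}$.

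\medskip
(a) Let $(i,j)$ be incompatible and let $n$ be a multiple of $N$. Let $\hat\CC$ estimate $\CC(X_n)$ from $Y_0,Y_N,\dots,Y_{n-N}$. Let $\hat\CC'$ estimate $\CC(X_{n+1})$ from $Y_{n+1+N},Y_{n+1+2N},\dots,Y_{2n+1}$. Put
$$\phi=1_{\hat\CC=\CC(i)}\,\psi_i(Y_n)\,\psi_j(Y_{n+1})\,1_{\hat\CC'=\CC(j)} .$$
Since $p_{ij}=0$, we have $\ee[\phi|X]=0$. If $\phi\ne0$, one of the two estimates is wrong, so $\ee\phi^2\le Ce^{-cn}$.

For every value of the parameter, $\ee\phi=\sum_{a,b}u_aw_{ab}u'_b$, where
\begin{gather*}
u_a=\pp(\hat\CC=\CC(i),X_n=a),\qquad u'_b=\pp(\hat\CC'=\CC(j)|X_{n+1}=b),\\
w_{ab}=p_{ab}\int\psi_iq_{\beta,a}\int\psi_jq_{\beta,b}.
\end{gather*}
At $\theta$ all $w_{ab}$ vanish, so $\partial_v\ee\phi=\sum_{a,b}u_a\dot w_{ab}u'_b$. As $n\to\infty$, $u_a\to\nu_a1_{a\in\CC(i)}$ and $u_b'\to1_{b\in\CC(j)}$. On $\CC(i)\times\CC(j)$ we have $p_{ab}=0$, hence $\dot w_{ab}=\dot p_{ij}1_{(a,b)=(i,j)}$. So $\partial_v\ee\phi\to\nu_i\dot p_{ij}$. By \eqref{var}, $J_{2n+2}[v]\ge(\partial_v\ee\phi)^2/\ee\phi^2$, which grows exponentially unless $\dot p_{ij}=0$.

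\medskip
(b) {\bf Step 1: domination.} Take $L=3m^2N$. We claim that for $n\ge L$, at every parameter $\theta'$ with $P_{\theta'}\ge P/2$ entrywise,
\begin{equation}\label{dom}
|\dot p_n(x,y,x')|\le C_n\,p_n(x,y,x')\prod_{k<n}G(y_k).
\end{equation}
The terms containing $\dot\beta$ satisfy this bound by (A3). Every other nonzero term corresponds to a path from $x$ to $x'$ with one marked compatible step $(i,j)$, which carries the factor $\dot p_{ij}$.

The path has an unmarked stretch of at least $m^2N$ steps. Cut it into $mN$ pieces of $m$ steps. Each piece contains a cycle of length at most $m$, so some length $r$ occurs in at least $N$ pieces. Delete $N/r$ of these cycles. This shortens the path by $N$ steps and does not decrease the product of its unmarked transition probabilities. Now replace the marked step by a path of $N+1$ steps from $i$ to $j$ with positive $P$-probability, which exists by compatibility.

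The new path has the same length and end points. Its $P_{\theta'}$-probability is at least $c$ times the unmarked product of the old one. The product of the signal densities changes by a factor at most $\prod_kG(y_k)$. There are finitely many marked paths, so \eqref{dom} follows.

By \eqref{dom}, $\dot p_n^2/p_n$ is continuous at $\theta$, even where $p_n$ vanishes. Dominated convergence gives the finiteness and continuity of $U_n[v]$.

\medskip
{\bf Step 2: the end states carry bounded information.} We work at $\theta$ and use the conditional forgetting argument of \cite{BRR} and \cite{DMR} inside a cell. Let $n=rL$ and $Y=(Y_0,\dots,Y_{n-1})$. For $1\le k\le r$, let $M_k$ be the matrix $p_L$ evaluated at the $k$th block of signals, and let $R_k=C\prod_tG(Y_t)$, the product being over that block. On $\CC\times\CC$, for any cell $\CC$, the entries of $M_k$ are positive, their ratios are at most $R_k$, and $|\dot M_k|\le R_kM_k$. Between different cells, $M_k=\dot M_k=0$.

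For $x,x'$ in one cell, the score $\mathsf S(x,x')=(\dot p_n/p_n)(x,Y,x')$ is
$$\mathsf S(x,x')=\sum_{k=1}^r\ee\Big[\frac{\dot M_k}{M_k}(X_{(k-1)L},X_{kL})\,\Big|\,Y,\,X_0=x,\,X_n=x'\Big].$$
Given $Y$ and $X_n$, the sequence $(X_{kL})$ is a Markov chain on the cell. Its $k$th kernel has rows proportional to $M_k(a,\cdot)h_k(\cdot)$, for some $h_k\ge0$, so its Dobrushin coefficient is at most $1-1/R_k$. The same holds backwards, given $Y$ and $X_0$. Hence the oscillation of $\mathsf S$ on $\CC\times\CC$ is at most
$$2\sum_{k=1}^rR_k\Big(\prod_{j<k}(1-1/R_j)+\prod_{j>k}(1-1/R_j)\Big).$$
Given $X$, the $R_k$ are independent with bounded moments, and
$$\ee[(1-1/R_j)^2|X]\le1-1/\ee[R_j|X]\le1-c .$$
So this oscillation is bounded in $L^2$, uniformly in $n$.

Choose a state $\hat x$ in the estimate of $\CC(X_0)$ obtained from $Y$. The estimate is wrong with probability at most $Ce^{-cn}$, and always $|\mathsf S|\le\sum_kR_k$. Thus $\mathsf S_n=\mathsf S(X_0,X_n)$ is within a bounded $L^2$ distance of $\mathsf S(\hat x,\hat x)$, which is a function of $Y$. Therefore
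$$U_n[v]-F_n[v]=\|\mathsf S_n-\ee[\mathsf S_n|Y]\|_2^2\le C .$$

Finally, $J_n[v]$ is the minimum of $\|\ee[\mathsf S_n+h(X_0)|Y]\|_2^2$ over centered $h$. Since $\ee[\mathsf S_n|X_0]=0$, the cross term in this square is $2\ee[(\ee[\mathsf S_n|Y]-\mathsf S_n)h(X_0)]\ge-C|h|$. By linear independence, $\|\ee[h(X_0)|Y]\|_2\ge\|\ee[h(X_0)|Y_0]\|_2\ge c|h|$. So $J_n[v]\ge F_n[v]-C$.
\end{proof}

If $P$ is irreducible and aperiodic, there is one cell and every $v$ is compatible. By \eqref{super}, $J_n[v]/n$ tends to its supremum. By \eqref{sub}, Lemma \ref{info}(b) and the monotonicity of $F_n$, this limit is finite and is also the limit of $F_n[v]/n$. So $I(\theta)$ exists, and
\begin{equation}\label{sand}
J_n[v]/n\le I(\theta)[v]\le U_n[v]/n,\qquad n\ge2 .
\end{equation}

\subsection{Proof of Theorem \ref{eff}}
The first inequality is Theorem \ref{cov}(a). By \eqref{super}, $J_\ell/\ell\ge J_2/3\ge c\,\Id$, with $c$ independent of $\ell$ and $\theta$.

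Suppose that the second inequality fails. Then there are $\delta>0$, lengths $\ell_k\to\infty$, admissible parameters $\theta_k$ and unit vectors $z_k$ such that $Q_k=J_{\ell_k}(\mu_{\theta_k},\theta_k)/\ell_k$ satisfies
\begin{equation}\label{contra}
Q_k^{-1}[z_k]\ge I(\theta_k)^{-1}[z_k]+\delta .
\end{equation}
The vectors $v_k=Q_k^{-1}z_k$ are bounded. Along a subsequence, $(\mu_{\theta_k},\theta_k,z_k,v_k)$ tends to some $(\nu,\theta,z,v)$, where $\nu\in\Delta_\alpha$ is invariant for $P_\theta$. Then $Q_k^{-1}[z_k]=Q_k[v_k]\to z\cdot v$.

For fixed $n$, \eqref{super} and the continuity of $J_n$ give $J_n(\nu,\theta)[v]\le n\,z\cdot v$. By Lemma \ref{info}(a), $v$ is compatible at $\theta$. By \eqref{sand} and Lemma \ref{info}(b), for every multiple $n$ of $L$,
$$\limsup_kI(\theta_k)[v]\le U_n(\nu,\theta)[v]/n\le z\cdot v+C/n .$$
Letting $n\to\infty$, we get
$$\liminf_kI(\theta_k)^{-1}[z_k]\ge\liminf_k\big(2z_k\cdot v-I(\theta_k)[v]\big)\ge z\cdot v .$$
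This contradicts \eqref{contra}. \qed

\section{Appendix}

\subsection{Positivity of the variance due to the signals}
\begin{lem}\label{nondeg}
If $\nu$ is positive and invariant for $P_\theta$, and $z$ is regular at $\theta$, then $\Sigma^Y(\nu,\theta)[z]>0$.
\end{lem}

\begin{proof}
Otherwise $z\cdot\zeta_k=0$ almost surely for all $k$. Fix a hidden path whose transitions all have positive probability. The signal densities are positive, so \eqref{gordin} gives, for every $k$ and almost every $y\in S^\ell$,
$$z\cdot g(y)=c_k+u_k(y_0,\dots,y_{\ell-2})-u_{k+1}(y_1,\dots,y_{\ell-1}).$$
Here the $c_k$ are constants and $|u_k|\le C\sum_j\bar G(y_j)$.

Take a direction $(\dot\nu,\dot\theta)$ with $\dot\nu(P-\Id)+\nu\dot P=0$. The corresponding derivative $\dot f$ has integral zero, and its marginals on the first and on the last $\ell-1$ coordinates coincide. Integrate the identity above against $\dot f$ and sum over $k<n$. The sum telescopes, so $n\int z\cdot g\,\dot f$ is bounded in $n$, and $\int z\cdot g\,\dot f=0$. When $\ell=2$, the vector $A(\dot\nu,\dot\theta)$ lies in $E_0$. So \eqref{alg} gives $z\cdot\dot\theta=0$ for both versions of the MEE.

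A linear form that vanishes on the kernel of a linear map factors through that map. So there is an $h\in\rr^m$ with
$$z\cdot\dot\theta=\dot\nu(Ph-h)+\nu\dot Ph\qquad\text{for all }(\dot\nu,\dot\theta).$$
Taking $\dot\theta=0$ shows that $Ph-h$ is constant. The constant is $\nu(Ph-h)=0$. Hence $z$ is not regular at $\theta$.
\end{proof}

\subsection{The averaging lemma used in Theorem \ref{BE}}
The proof below is Lindeberg's replacement method, combined with the counting of return times that underlies Kac's formula.

Let $(Z_k)$ be any homogeneous Markov chain on a finite set $\mathcal Z$. Let $\xi_k=\xi(Z_k,Z_{k+1})$ be vectors in a Euclidean space, with $|\xi_k|\le C_0$ and $\ee[\xi_k|Z_k]=0$. Let $V_i$ be the covariance of $\xi_k$ given $Z_k=i$, and put $V(r)=\sum_ir_iV_i$ for $r\ge0$. Set
$$W=\frac1{\sqrt n}\sum_{k<n}\xi_k,\qquad o=\frac1n\sum_{k<n}\delta_{Z_k}.$$
Let $\eta$ be a standard Gaussian vector independent of the chain.

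\begin{lem}\label{chain}
Suppose that $F(w,o)$ and its $w$-derivatives up to order four are bounded by $C_0$, and that its first two $w$-derivatives are $C_0(1+|w|)$-Lipschitz in $o$. Then
$$|\ee F(W,o)-\ee F(V(o)^{1/2}\eta,o)|\le C/\sqrt n,$$
where $C$ depends only on $C_0$, $|\mathcal Z|$ and the dimension.
\end{lem}

\begin{proof}
Put $W_k=n^{-1/2}\sum_{j<k}\xi_j$ and $o_k=\frac1n\sum_{k\le j<n}\delta_{Z_j}$. Let $\Psi(w,r,o)$ be the mean of $F(w+V(r)^{1/2}\eta,o)$ over $\eta$. It satisfies $\partial_{r_i}\Psi=\frac12{\rm tr}(V_i\nabla_w^2\Psi)$. The difference to be bounded is the expectation of the sum over $k<n$ of
\begin{multline*}
\Psi(W_{k+1},o_{k+1},o)-\Psi(W_k,o_k,o)\\
=\frac1{\sqrt n}\,\xi_k\cdot\nabla_w\Psi+\frac1{2n}{\rm tr}\big((\xi_k\xi_k^T-V_{Z_k})\nabla_w^2\Psi\big)+O(n^{-3/2}),
\end{multline*}
where the derivatives are taken at $(W_k,o_k,o)$.

Both $W_k$ and $o-o_k$ are determined by $Z_0,\dots,Z_k$. So the two main terms are sums of boundedly many expressions $n^{-1/2}\phi_k\psi_k(o_k)$ of the following kind. The variable $\phi_k$ is a bounded function of $(Z_k,Z_{k+1})$, centered given $Z_k$. The function $\psi_k$ is bounded, is determined by $Z_0,\dots,Z_k$, and is $C(1+|W_k|)$-Lipschitz. It suffices to show that $\sum_k|\ee\phi_k\psi_k(o_k)|\le C$.

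Let $R_k=\inf\{j\ge1:Z_{k+j}=Z_k\}$. If $R_k<\infty$, put $o_k'=\frac1n\sum_{k\le j<n}\delta_{Z_{j+R_k}}$. If $R_k=\infty$, form $o'_k$ in the same way from the first $n-k$ states of a fresh copy of the chain started at $Z_k$. By the strong Markov property, $o_k'$ is independent of $Z_{k+1}$ given $Z_0,\dots,Z_k$. Hence $\ee\phi_k\psi_k(o_k')=0$. Moreover
$$|o_k-o_k'|\le\frac2n\min(R_k,n-k).$$
For each state $i$, the intervals $[k,k+\min(R_k,n-k))$ with $Z_k=i$ are disjoint subsets of $[0,n)$. Therefore $\sum_k|o_k-o_k'|\le2|\mathcal Z|$ on every path. By Doob's inequality,
$$\sum_{k<n}|\ee\phi_k\psi_k(o_k)|\le C\,\ee\big(1+\max_{k<n}|W_k|\big)\le C .$$
\end{proof}

\begin{thebibliography}{99}
\bibitem{BP} L. E. Baum and T. Petrie. Statistical inference for probabilistic functions of finite state Markov chains. \emph{Ann. Math. Statist.} 37 (1966), 1554--1563.
\bibitem{Le} B. G. Leroux. Maximum-likelihood estimation for hidden Markov models. \emph{Stochastic Process. Appl.} 40 (1992), 127--143.
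\bibitem{BRR} P. J. Bickel, Y. Ritov and T. Ryd\'en. Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. \emph{Ann. Statist.} 26 (1998), 1614--1635.
\bibitem{Ry} T. Ryd\'en. Consistent and asymptotically normal parameter estimates for hidden Markov models. \emph{Ann. Statist.} 22 (1994), 1884--1895.
\bibitem{CHW} J. Chen, Y. Huang and P. Wang. Composite likelihood under hidden Markov model. \emph{Statist. Sinica} 26 (2016), 1569--1586.
\bibitem{KNW} A. Kontorovich, B. Nadler and R. Weiss. On learning parametric-output HMMs. arXiv:1302.6009.
\bibitem{AGN} K. Abraham, Z. Naulet and E. Gassiat. Fundamental limits for learning hidden Markov model parameters. arXiv:2106.12936.
\bibitem{PLRH} T. Pham, D. Le, A. Rinaldo and N. Ho. The statistical geometry of latent recovery in hidden Markov models. arXiv:2611.00680.
\bibitem{SKLV} V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. \emph{Proc. 50th ACM Symposium on Theory of Computing} (2018).
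\bibitem{HJW} Y. Han, T. Jiang and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.
\bibitem{GMR} N. Golowich, A. Moitra and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.
\bibitem{HKS} D. Hsu, A. Kontorovich and C. Szepesv\'ari. Mixing time estimation in reversible Markov chains from a single sample path. arXiv:1506.02903.
\bibitem{HWW} S. Hu, X. Wang and L. Wu. Maximum entropy estimator for hidden Markov models: reduction to dimension 2. arXiv:2303.08718.
\bibitem{Te} H. Teicher. Identifiability of finite mixtures. \emph{Ann. Math. Statist.} 34 (1963), 1265--1269.
\bibitem{MRKW} R. Mattila, C. R. Rojas, V. Krishnamurthy and B. Wahlberg. Asymptotically efficient identification of known-sensor hidden Markov models. arXiv:1702.00155.
\bibitem{Go} M. I. Gordin. The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.} 10 (1969), 1174--1176.
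\bibitem{CS} L. H. Y. Chen and Q.-M. Shao. Normal approximation under local dependence. \emph{Ann. Probab.} 32 (2004), 1985--2028.
\bibitem{DMR} R. Douc, \'E. Moulines and T. Ryd\'en. Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. \emph{Ann. Statist.} 32 (2004), 2254--2304.
\end{thebibliography}

\end{document}
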